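# The Price of Heavy Tails in Compressed Sensing using Lipschitz Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Signals in the range of an $L$-Lipschitz generative model $G:B^k(r)\to\mathbb R^n$ can be recovered to accuracy $\delta$ from $O(k\log(Lr/\delta))$ Gaussian measurements, however large $n$ is. We ask whether this dimension-free guarantee survives when the measurement vectors have only $p$ moments. In general it does not. Uniform recovery costs nothing extra if $k<p$, order $\log^* n$ extra measurements if $k=p$, and, for large $n$, order $k\log\log n$ extra measurements if $k>p$. The median-of-means tournament attains these bounds, even with a constant fraction of outliers, and no decoder improves on them. For Student-$t$ matrices with $\nu<k$ degrees of freedom, the sample complexity of the set-restricted eigenvalue condition is $\Theta\big(k\log(Lr/\delta)+k\log(\log n/\log k)\big)$. As $n\to\infty$ it has a sharp threshold at $2\log\log n/\log\frac{k}{k-\nu}$. Least squares recovery of a fixed signal has a sharp threshold at half this value.

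## 1 Introduction

In compressed sensing one observes $y=Ax^*+\eta$, where $A\in\mathbb R^{m\times n}$ has far fewer rows than columns, and estimates $x^*$ using a structural prior. Bora et al. [1] take the prior to be the range of a generative model, and they prove two guarantees for Gaussian $A$. For a $d$-layer ReLU network with $k$ inputs, $O(kd\log n)$ measurements suffice. For an arbitrary $L$-Lipschitz map on a ball of radius $r$, $O(k\log(Lr/\delta))$ measurements suffice up to additive error $\delta$. The second guarantee is independent of both the architecture and the ambient dimension.

Jalal, Liu, Dimakis and Caramanis [2] showed that the first guarantee does not need light tails. Four moments are enough, and a median-of-means (MOM) tournament tolerates outliers at the same sample complexity. Their proof covers the range of a ReLU network by low-dimensional subspaces, so it does not apply to the second guarantee. Are heavy tails also free for Lipschitz generators?

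A simple argument loses a logarithm. A typical isotropic row has norm at most about $\sqrt n$, so a net of resolution $\delta/\sqrt n$ gives the bound $m=O(k\log(Lr/\delta)+k\log n)$. We know of no better bound in the literature. One might expect the last term to be an artifact of the proof. We show that it can be reduced exponentially, but that it cannot be removed.

The obstruction comes from fine detail in the generator. Ripples that are negligible in Euclidean norm can meet rare large entries of $A$. Ripples at one scale can then set a few measurements to any desired values, and ripples at a much finer scale can set a few more. The number of usable scales determines the price of heavy tails.

### 1.1 Contributions

The following table gives the number of measurements needed in addition to $k\log(Lr/\delta)$, up to constants.

| Rows of $A$ | Latent dimension | Extra measurements |
|---|---|---|
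| $p$ moments, worst case | $k<p$ | $0$ |
| $p$ moments, worst case | $k=p$ | $\log^* n$ |
| $p$ moments, worst case | $k>p$, and $n\ge k^{\log k}$ | $k\log\log n$ |
| i.i.d. Student-$t_\nu$ entries | $k>\nu$ | $k\log(\log n/\log k)$ |

- **(Upper bounds)** The MOM tournament of [2] recovers every signal in the range with these numbers of measurements, under heavy-tailed noise and a constant fraction of outliers (Theorem 5.3). So does direct MOM minimization. In particular, independent heavy-tailed entries match the Gaussian sample complexity whenever $n$ is polynomial in $k$.
- **(Lower bounds)** With fewer measurements, two distant signals have almost identical measurements, so no decoder recovers all signals. Least squares and both MOM estimators fail even on a fixed signal without outliers (Theorem 5.4 and Corollary 5.5).
- **(Sharp thresholds)** For Student-$t$ matrices, which are used in the experiments of [2], we find the exact leading constants as $n\to\infty$ (Theorem 5.6).

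### 1.2 Related work

The term $k\log(Lr/\delta)$ is known to be necessary [3, 4]. Guarantees for Lipschitz generators have been extended to nonlinear Gaussian observations [12] and subsampled Fourier measurements [13]. MOM tournaments come from [5, 6], and the passage from batchwise estimates to recovery that we use follows [2].

The small-ball method [7] gives lower isometry bounds under weak assumptions, in terms of a complexity that depends on the row distribution. Gaussian behavior is known for independent entries when $m$ is proportional to $n$ [10], and for certain ensembles with order $\log n$ controlled moments [11]. Neither setting covers a fixed number of moments with $m\ll n$.

The closest negative results concern cones. Lecué and Mendelson [8] use rare large entries to defeat basis pursuit, and our construction also exploits such entries. Fu et al. [9] show that isotropy and a small-ball condition do not yield restricted eigenvalue bounds governed by Gaussian width. The sets in those works have growing dimension. Ours can have fixed latent dimension and a fixed Lipschitz constant, so their covering numbers are bounded at every scale independently of $n$.

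The case $k<p$ is essentially Kolmogorov's continuity argument. Chaining, and the splitting of vectors into peaky and flat parts, are also standard [17]. Our addition is to count how many independent processes can violate the continuity bound at one point. The nested cubes in our lower bound resemble constructions of space-filling Sobolev maps [15].

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B^k(r)$ for the closed ball of radius $r$ in $\mathbb R^k$, and $t_+=\max(t,0)$. The natural and binary logarithms are $\log$ and $\lg$. The number of applications of $\lg$ needed to bring $t$ to at most $1$ is $\log^*t$. The letter $c$ denotes a large constant that may change from line to line. It depends only on the parameters named in the statement being proved, as do the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$. For $0<q<k$, put

$$\kappa(k,q)=\frac1{\log\frac{k}{k-q}},\qquad\text{so that}\quad \frac kq-1\le\kappa(k,q)\le\frac kq .$$

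## 3 Problem formulation

Let $G:B^k(r)\to\mathbb R^n$ be $L$-Lipschitz, with range $S_G$. Throughout, $n\ge\max(k,4)$, $0<\delta\le Lr/32$, and the rows $a_i$ of $A$ are i.i.d.

**Definition 1 (Heavy-tailed rows).** Let $p>2$. A random vector $a\in\mathbb R^n$ is *$(p,C)$-heavy-tailed* if, for all $v\in\mathbb R^n$,
$$\mathbb E\langle a,v\rangle^2=\|v\|^2\quad\text{and}\quad \mathbb E|\langle a,v\rangle|^p\le C^p\|v\|^p .$$

The assumption of [2] is the case $p=4$. A *Student-$t_\nu$ row*, for $\nu>2$, has i.i.d. Student-$t$ entries with $\nu$ degrees of freedom, scaled to unit variance. By Theorem G.2 it is $(p,C)$-heavy-tailed for every $2<p<\nu$, with $C=C(p,\nu)$.

**Definition 2 (Corrupted samples).** The pairs $(a_i,\eta_i)$ are i.i.d. with $\mathbb E\eta_i^2\le\sigma^2$. An adversary sees them, chooses $x^*=G(z^*)$, and forms $y_i=\langle a_i,x^*\rangle+\eta_i$. It then replaces at most $\epsilon m$ of the pairs $(y_i,a_i)$ by arbitrary values.

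Since $x^*$ may depend on $A$, guarantees in this model are uniform over signals.

**Definition 3 (S-REC [1], rescaled).** The matrix $A$ satisfies the set-restricted eigenvalue condition S-REC$(S,\gamma,\delta)$ if
$$\tfrac1{\sqrt m}\|A(x-x')\|\ge\gamma\,(\|x-x'\|-\delta)\qquad\text{for all }x,x'\in S.$$
For a given row distribution, the *sample complexity* $m^*$ is the least integer such that, for every $m\ge m^*$ and every $L$-Lipschitz $G$, S-REC$(S_G,\frac14,\delta)$ holds with probability at least $\frac12$.

## 4 The estimators

Split the samples into $M$ batches $B_1,\dots,B_M$ of size $b=m/M$. From the observed data, form the losses $\ell_j(z)=\frac1b\|A_{B_j}G(z)-y_{B_j}\|^2$. We take $M$ odd whenever medians are used. The *MOM tournament* minimizes
$$\Phi(z)=\max_{z'}\ \operatorname*{median}_{1\le j\le M}\big(\ell_j(z)-\ell_j(z')\big),$$
and *MOM minimization* minimizes $\operatorname{median}_j\ell_j(z)$. All latent variables range over $B^k(r)$. Both estimators appear in [2], the second without analysis. Empirical risk minimization (ERM), or least squares, is the case $M=1$.

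**Remark.** These objectives are nonconvex. As in [1, 2], our guarantees apply to approximate minimizers and make no claim about the cost of finding them.

## 5 Theoretical results

For $(p,C)$-heavy-tailed rows, define
$$\Lambda=\begin{cases}0&\text{if }k<p,\\ \log^*n&\text{if }k=p,\\ k\log(\log n/\log k)&\text{if }k>p\text{ and the coordinates are independent and centered},\\ k\log\log n&\text{otherwise.}\end{cases}$$
We also use the seminorms $X_j(v)=\|A_{B_j}v\|/\sqrt b$, formed from the uncorrupted matrix.

### 5.1 Set-Restricted Eigenvalue Condition for Lipschitz generators

The first lemma bounds the number of batches that can notice the difference between a signal and its approximation in a coarse net.

**Lemma 5.1.** *Let the rows be $(p,C)$-heavy-tailed, and let $\beta\in(0,1)$ and $1\le q<p$. There are a constant $c=c(p,C,q,\beta,b)$, a set $\mathcal N\subseteq S_G$ with $\log|\mathcal N|\le ck\log(Lr/\delta)$, and a deterministic map $\pi:S_G\to\mathcal N$ with $\|x-\pi x\|\le\delta$, such that the following holds.*

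*If $M\ge ck\log(Lr/\delta)$, then with probability at least $1-6\cdot2^{-M}$,*
$$\#\{j:X_j(x-\pi x)>\delta\}\le\beta M+D\qquad\text{for all }x\in S_G,$$
*where $D=2\Lambda$. If $k>p$, one may instead take $D=\kappa(k,q)\log\log n$.*

Here is the idea. At scale $2^{-s}$ the latent space has about $2^{ks}$ cells, and a batch misbehaves on a given cell with probability about $2^{-ps}$. If different batches misbehave near one point at levels $s_1\le s_2\le\cdots$, a union bound forces
$$p(s_1+\dots+s_h)\le ks_h+\text{logarithmic terms}\qquad\text{for every }h.$$
For $k<p$ this is impossible. For $k>p$ the levels must grow geometrically. For $k=p$ only the logarithmic terms leave any room, and the levels must grow like a tower. Levels beyond $\lg n$ do not matter, which gives the three regimes.

**Lemma 5.2.** *Let the rows be $(p,C)$-heavy-tailed. There are constants $b,c$, depending only on $p,C$, such that if $M\ge c(k\log(Lr/\delta)+\Lambda)$, then the following holds with probability $1-e^{-\Omega(M)}$. For all $x,x'\in S_G$, at least $0.9M$ batches satisfy*
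$$X_j(x-x')\ge\tfrac12(\|x-x'\|-\delta).\tag{1}$$
*In particular, $m^*=O(k\log(Lr/\delta)+\Lambda)$.*

### 5.2 Main results

We begin with the recovery guarantee. All proofs are in the appendices.

**Theorem 5.3.** *Let the rows be $(p,C)$-heavy-tailed. There are positive constants $b,c,\epsilon$, depending only on $p,C$, such that the following holds. Suppose we observe*
$$m=bM\ge c\,\big(k\log(Lr/\delta)+\Lambda\big)$$
*samples as in Definition 2. With probability $1-e^{-\Omega(m)}$, every $\hat z$ within additive $\tau$ of the optimum of the MOM tournament, or of MOM minimization, satisfies*
$$\|G(\hat z)-x^*\|\le\delta+22\sigma+2\sqrt\tau .$$

Our lower bounds exhibit two kinds of failure. A large parameter $P$ controls both their precision and their probability.

**Definition 4.** A row distribution on $\mathbb R^n$ is *$(k,m,P)$-deceptive* if there are deterministic $2$-Lipschitz maps $G_1,G_2:B^k(3)\to\mathbb R^n$ for which each of the following holds with probability at least $1-4/P$.

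1. With $m$ uncorrupted rows, the signal $x^*=G_1(0)$, and independent noise $\eta\sim N(0,P^{-2}I)$, every exact minimizer of each objective in Section 4 has $\|G_1(\hat z)-x^*\|\ge1$.
2. With $2m$ rows, some $x,x'\in S_{G_2}$ have $\|x-x'\|\ge1$ and $\|A(x-x')\|\le P^{-5}$.

The second property rules out uniform recovery by any decoder. Given $A$ and the same noise law, the distributions of $y$ under $x$ and $x'$ are within total variation distance $P^{-4}$. On one of the two signals, the decoder therefore has error at least $\frac12$ with probability at least $\frac12-P^{-4}$.

**Theorem 5.4.** *Let $m\ge2$.*

*(a) Let $d$ be an integer with $2<\nu<d\le k$. There is $c=c(d,\nu)$ such that Student-$t_\nu$ rows are $(k,m,P)$-deceptive whenever $P\ge\max(c,2m+2k)$ and*
$$m\le\Big\lfloor\frac kd\Big\rfloor\Big(\kappa(d,\nu)\log\frac{\log n}{\log P}-c\Big).$$
*The generators can be taken to be ReLU networks of depth $O(\log d)$ and width $O(n)$.*

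*(b) Let $k=p\ge3$. There is $c=c(p)$ such that some $(p,2p)$-heavy-tailed distribution is $(k,m,P)$-deceptive whenever $P\ge\max(c,2m+2k)$ and*
$$m\le\log^*n-\log^*P-2.$$

The ranges of these generators lie within distance $P^{-8}$ of a line segment. By [1], $O(k)$ Gaussian measurements recover their outputs to any fixed accuracy.

**Corollary 5.5.** *Assume $n\ge k\lg(Lr/\delta)$.*

*(a) For Student-$t_\nu$ rows and $k>\nu$, with constants depending only on $\nu$,*
$$m^*\asymp k\log\frac{Lr}\delta+k\log\frac{\log n}{\log k}.$$

*(b) Let $C$ be sufficiently large in terms of $p$. Suppose $n\ge k^{\log k}$ or $Lr/\delta\ge\log k$. With constants depending only on $p,C$, the supremum of $m^*$ over $(p,C)$-heavy-tailed distributions is of order*
$$k\log\frac{Lr}\delta+\begin{cases}0,&k<p,\\ \log^*n,&k=p,\\ k\log\log n,&k>p.\end{cases}$$

The same function $\kappa$ appears in Lemma 5.1 and Theorem 5.4. This gives exact thresholds.

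**Theorem 5.6.** *Fix $k>\nu>2$, the parameters $L,r,\delta$, and $\theta\in(0,1)$. Let $A$ have uncorrupted Student-$t_\nu$ rows, and put*
$$m_n=\frac{\log\log n}{\log\frac{k}{k-\nu}}.$$
*There is $\gamma=\gamma(\nu,\theta)>0$ such that each conclusion below holds with probability tending to $1$ as $n\to\infty$. The generators are $L$-Lipschitz and may depend on $n$ and $m$, but not on $A$.*

*(a) (All signals.) If $m\ge(2+\theta)m_n$, then for any $G$, S-REC$(S_G,\gamma,\delta)$ holds. If $m\le(2-\theta)m_n$, then for some $G$, even S-REC$(S_G,1/\log n,\delta)$ fails.*

*(b) (A fixed signal.) If $m\ge(1+\theta)m_n$, then for any $G$ and any fixed $x^*\in S_G$, every ERM solution has error at most $\delta+2\|\eta\|/(\gamma\sqrt m)$. If $2\le m\le(1-\theta)m_n$, then for some $G$ and fixed $x^*\in S_G$, every ERM solution has error at least $2\delta$ under Gaussian noise of standard deviation $2\delta/\log n$.*

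**Sample complexity.** Under the fourth-moment assumption of [2], the Gaussian bound survives exactly for $k\le3$. This is consistent with their theorem, since $kd\log n$ absorbs the extra term. The lower bounds take effect only for very large $n$. When $n\le k^{O(1)}$, Theorem 5.3 says that independent centered entries with any $p>2$ moments are as good as Gaussians, up to constants.

**Uniform and nonuniform recovery.** The fixed-signal lower bound concerns estimators that search the whole range. If $x^*$ is fixed in advance, one can instead run a tournament on a $\delta$-net, a standard device (see, e.g., [14]). The distance from $x^*$ to the net then acts as extra noise, and $O(k\log(Lr/\delta))$ samples suffice. For Gaussian matrices, recovering all signals costs the same order as recovering one. Our results show that heavy tails separate the two tasks by an unbounded factor.

## 6 Conclusion

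For Lipschitz generators, heavy-tailed measurements have a cost that grows with the ambient dimension. Its size depends on how the latent dimension compares with the number of moments, and median-of-means estimators pay no more than is necessary for uniform recovery.

Two cases remain open. For dependent coordinates with $n<k^{\log k}$ and $Lr/\delta<\log k$, our bounds leave a gap of up to order $k\log\log k$. For $k=p$, our lower bound uses dependent coordinates, and we do not know whether independent ones can also force $\log^*n$ measurements.

## A Proof of Lemma 5.1

The proof rests on the following counting statement.

**Proposition A.1.** *Consider a finite rooted forest with at most $2^{M+ks}$ nodes at level $s\ge1$. Each of $M$ batches marks a random set of non-root nodes, and these $M$ sets are independent. Suppose a given batch marks a given node at level $s$ with probability at most $2^{-\omega(s)}/(2s^2)$, where $\omega(s)\ge3/\beta$.*

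*With probability at least $1-2\cdot2^{-M}$, every path from a root has the following property. For each batch that marks the path, record the first level at which it does so. Discard the $\lceil\beta M\rceil$ smallest records, and let $s_1\le\dots\le s_I$ be those that remain, if any. Then*
$$\sum_{i\le h}\omega(s_i)\le ks_h+2\lg s_h\qquad(1\le h\le I).\tag{2}$$

*Proof.* Fix a node $u$ at level $s$. Let $Z_j(u)=\omega(s')$ if batch $j$ first marks the path to $u$ at level $s'\le s$, and let $Z_j(u)=0$ if it does not mark that path. Then $\mathbb E2^{Z_j(u)}\le1+\sum_{s'}1/(2s'^2)\le2$. Independence and Markov's inequality give
$$\Pr\Big[\sum_jZ_j(u)>3M+ks+2\lg s\Big]\le2^{-2M-ks}s^{-2}.$$
These probabilities sum to at most $2\cdot2^{-M}$ over all nodes. Outside these events, apply the bound to the node of the path at level $s_h$. The discarded records contribute at least $3M$, which leaves (2). ∎

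*Proof of Lemma 5.1.* It suffices to bound the number of batches with $X_j(x-\pi x)>4\delta$ by $5\beta M+D$, and then rescale $\delta$ and $\beta$. We choose a large $\lambda$, then a small $\alpha\le\frac12$, and finally $c$. Since $M\ge ck$, the total of the $O(k)$ terms below is at most $\beta M$.

For small $\alpha$ we have the following fact.

$(*)$ If $M$ independent events each have probability at most $4\alpha^2$, then more than $\beta M$ of them occur with probability at most $2^M(4\alpha^2)^{\beta M}\le2^{-2M}$.

**The forest.** Let $\bar s=\lceil\lg n\rceil\le\frac32\lg n$. For $0\le s\le\bar s$, let $\mathcal N_s$ be the image under $G$ of an $(\alpha\delta2^{-s}/L)$-net of $B^k(r)$, with
$$|\mathcal N_s|\le(3Lr/\alpha\delta)^k\,2^{ks}\le2^{M+ks}.$$
These sets form the levels of a forest, in which the parent of $u\in\mathcal N_s$ is a nearest point of $\mathcal N_{s-1}$. The increment $v_u=u-\operatorname{parent}(u)$ has norm at most $\Delta_s=2\alpha\delta2^{-s}$.

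For $x\in S_G$, let $u_{\bar s}$ be a nearest point of $\mathcal N_{\bar s}$, with ancestors $u_{\bar s-1},\dots,u_0$. Set $\mathcal N=\mathcal N_0$ and $\pi x=u_0$. Then
$$x-\pi x=(x-u_{\bar s})+\sum_{s=1}^{\bar s}v_{u_s},\qquad\|x-\pi x\|\le2\alpha\delta\le\delta .$$

**The remainder.** For every $x$ we have $X_j(x-u_{\bar s})\le\alpha\delta\|A_{B_j}\|_F/(n\sqrt b)$. Since $\mathbb E\|A_{B_j}\|_F^2=bn$, the right side exceeds $\delta$ with probability at most $\alpha^2$. By $(*)$, it does so for at most $\beta M$ batches, except with probability $2^{-2M}$.

**The increments.** Batch $j$ marks $u\in\mathcal N_s$ if $X_j(v_u)>\delta/s^2$. If a batch does not mark the path of $x$, the increments contribute at most $\sum_s\delta/s^2\le2\delta$ to $X_j(x-\pi x)$.

By convexity, $\mathbb EX_j(v)^p\le C^p\|v\|^p$. A mark at level $s$ therefore has probability at most $(2C\alpha s^22^{-s})^p$. Put
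$$\omega(s)=ps-(2p+2)\lg s+\lambda .$$
Choose $\lambda$ so large that $2^{\lambda/(2p+4)}\ge2p+4$ and
$$\omega(s)>\max(q,\lceil p\rceil-1)\,s+2\lg s+3/\beta\qquad\text{for all }s\ge1.\tag{3}$$
Proposition A.1 applies once $(2C\alpha)^p\le2^{-\lambda-1}$. At most $\lceil\beta M\rceil+I$ batches then mark a path, and we bound $I$ in each regime.

*Case $k<p$.* Here $k\le\lceil p\rceil-1$, so (3) contradicts (2) at $h=1$. Thus $I=0$.

*Case $k=p$.* Keep the last two terms of the sum in (2), and use $\omega(s_{h-1})\ge s_{h-1}$. This gives $s_{h-1}+\lambda\le(2p+4)\lg s_h$. The positive numbers $t_h=s_h/(2p+4)$ therefore satisfy $t_h\ge2^{t_{h-1}}$. Since $t_I\le n$, we get $I\le\log^*n+1$.

*Case $k>p$.* Let $\Sigma_h=s_1+\dots+s_h$. By (2) and (3), $q\Sigma_h\le ks_h$, so $\Sigma_{h-1}\le(1-q/k)\Sigma_h$. Suppose marks are placed only at levels at least $s_*$, where $1\le s_*\le\bar s$. If $I\ge k$, then
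$$ks_*\le\Sigma_k\le(1-q/k)^{I-k}\,\Sigma_I\le(1-q/k)^{I-k}\,k\bar s .$$
Hence
$$I\le k+\kappa(k,q)\log(\bar s/s_*).\tag{4}$$
With $s_*=1$, this is $\kappa(k,q)\log\log n+O(k)$.

Since $\kappa(k,q)\le k$, it remains only to prove the improvement for independent coordinates.

**Independent centered coordinates, $k>p$.** If $\lg n>k^{1/4}$, then $\log k=O(\sqrt{\log n})$. In that case $k\log\log n\le2\Lambda+O(k)$ and we are done.

Assume $\lg n\le k^{1/4}$, and let $s_*=\lceil\lg k\rceil$. Use the marks defined above only at levels beyond $s_*$. By (4), at most $\beta M+\Lambda+O(k)$ batches place such a mark on any one path.

At levels $s\le s_*$, write $v_u=v_u'+v_u''$, where $v_u'$ is obtained by rounding each coordinate toward zero to a multiple of $k^{-1/4}\Delta_s$. Then $k^{1/4}v_u'/\Delta_s$ is an integer vector of squared norm at most $\sqrt k$, so its $\ell_1$ norm is also at most $\sqrt k$. As $x$ varies, the sum $\sum_{s\le s_*}v'_{u_s}$ therefore takes at most
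$$(2n+1)^{s_*\sqrt k}=2^{O(k)}\le2^M$$
values, each of norm at most $2\alpha\delta$. Apply Chebyshev's inequality, $(*)$ and a union bound. Except with probability $2^{-M}$, each of these values has $X_j\le\delta$ on all but $\beta M$ batches.

For the flat parts, put $\mu=(p-2)/4$. We have $\|v_u''\|\le\Delta_s$ and $\sum_l|(v_u'')_l|^p\le k^{-\mu}\Delta_s^p$. Introduce a second kind of mark, placed at $u$ when $X_j(v''_u)>\delta/s^2$. By Theorem G.1 and a union bound over the rows of the batch, such a mark has probability at most
$$b\,c_pk^{-\mu}(2C\alpha s^22^{-s})^p+2b\exp\Big(-\frac{4^s}{4c_p\alpha^2s^4}\Big).$$
For small $\alpha$, uniformly in $k$ and $s$, this is at most $2^{-\omega'(s)}/(2s^2)$, where
$$\omega'(s)=3/\beta+\min(s^3,\mu\lg k).$$
Proposition A.1 now gives $\sum_{i\le h}\omega'(s_i)\le2ks_h$ for the remaining records of this kind. A level $s$ with $s^3\le\mu\lg k$ thus occurs among them at most $2k/s^2$ times. All other levels together occur at most $2ks_*/(\mu\lg k)\le4k/\mu$ times. So at most $\beta M+O(k)$ batches place a mark of the second kind on any one path.

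In total we have excluded at most $4\beta M+\Lambda+O(k)$ batches, with failure probability at most $6\cdot2^{-M}$. Every other batch has $X_j(x-\pi x)\le\delta+\delta+\sum_s\delta/s^2\le4\delta$. ∎

## B Proof of Lemma 5.2

Fix a unit vector $v$ and let $Y=\min(\langle a,v\rangle^2,K)$. For a suitable $K=K(p,C)$,
$$\mathbb EY\ge1-C^pK^{1-p/2}\ge\tfrac34,\qquad\operatorname{Var}Y\le K.$$
With $b=\lceil400K\rceil$, Chebyshev's inequality gives $\Pr[X_j(v)<\frac12]\le0.01$.

Apply Lemma 5.1 with accuracy $\delta/6$, $\beta=0.01$ and $q=1$. We may assume $D\le0.01M$. By Hoeffding's inequality and a union bound over $\mathcal N\times\mathcal N$, with probability $1-e^{-\Omega(M)}$ every pair $u,u'\in\mathcal N$ satisfies $X_j(u-u')\ge\frac12\|u-u'\|$ on all but $0.02M$ batches.

For any $x,x'\in S_G$, all but $0.06M$ batches then satisfy
$$X_j(x-x')\ge\tfrac12\|\pi x-\pi x'\|-\tfrac\delta3\ge\tfrac12(\|x-x'\|-\delta).$$
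For the bound on $m^*$, take $M=\lfloor m/b\rfloor$, so that $bM\ge m/2$. Summing over these batches gives $\frac1m\|A(x-x')\|^2\ge0.11\,(\|x-x'\|-\delta)_+^2$. ∎

## C Proof of Theorem 5.3

Take $b$ from Lemma 5.2 and $\epsilon=0.1/b$, so that at most $0.1M$ batches are corrupted. By the inequalities of Markov and Hoeffding, with probability $1-e^{-\Omega(M)}$ at most $0.1M$ batches have $\frac1b\|\eta_{B_j}\|^2>20\sigma^2$. We work on this event and that of Lemma 5.2. Neither depends on the adversary.

At least $0.7M$ batches are uncorrupted, have $\ell_j(z^*)\le20\sigma^2$, and satisfy (1) for the pair $G(\hat z),x^*$. Call these batches good. Since losses are nonnegative,
$$\Phi(z^*)\le\operatorname{median}_j\ell_j(z^*)\le20\sigma^2 .$$
For either estimator, it follows that more than half the batches satisfy $\ell_j(\hat z)-\ell_j(z^*)\le20\sigma^2+\tau$. One of them is good. For that batch,
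$$\tfrac12\big(\|G(\hat z)-x^*\|-\delta\big)\le X_j(G(\hat z)-x^*)\le\sqrt{\ell_j(\hat z)}+\sqrt{\ell_j(z^*)}\le(\sqrt{40}+\sqrt{20})\,\sigma+\sqrt\tau .$$
Rearranging proves the theorem. ∎

## D Proof of Theorem 5.4

We first isolate a building block that controls one measurement. We then stack these blocks at different scales and turn the stack into a generator. Parts (a) and (b) differ only in the choice of block. In part (b) we set $d=k=p$.

A *gadget of height $T$, slope $U$ and size $N$* consists of

- a $1$-Lipschitz map $H:[0,1]^d\to\mathbb R^N$ that vanishes on the boundary, and
- a symmetric isotropic random vector $\xi\in\mathbb R^N$,

such that, with probability at least $1-P^{-2}$, the function $u\mapsto\langle\xi,H(u)\rangle$ is $U$-Lipschitz and has maximum absolute value at least $T$. Necessarily $U\ge T$.

Extend $H$ to $\mathbb R^d$ by $H(u+v)=(-1)^{v_1}H(u)$ for $v\in\mathbb Z^d$. This preserves both Lipschitz bounds. On the event above, $\langle\xi,H\rangle$ takes every value in $[-T,T]$ on every axis-parallel cube of side $2$.

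### D.1 Stacking gadgets

Put $R_1=P^8$. For $j=1,\dots,J$, let $(H_j,\xi_j)$ be a gadget of height $P^4R_j$, slope $U_j$ and size $N_j$, and set $R_{j+1}=P^7U_j\ge R_j$. Define
$$W_j(u)=\frac{H_j(2R_ju)}{2PR_j},\qquad W=(W_1,\dots,W_J).$$
Then $W(0)=0$, and $W$ is $1$-Lipschitz if $J\le P$.

**Proposition D.1.** *Let $g$ be a positive integer with $gJ\le P$ and $gd\le P$, where $P\ge2$. Let $A'$ have $gJ$ rows and $gJ$ blocks of columns, both indexed by $[g]\times[J]$. Suppose all blocks of all rows are independent, and the block in position $(i,j)$ of each row is distributed as $\xi_j$.*

*Fix $t$ with $\|t\|_\infty\le P^2$. With probability at least $1-2/P$, there are $u^1,\dots,u^g\in[0,P^{-8}]^d$ such that*
$$\big\|A'\big(W(u^1),\dots,W(u^g)\big)-t\big\|\le P^{-5}.$$

*Proof.* Let $\xi^{ij}$ be block $(i,j)$ of row $(i,j)$. Call these the diagonal blocks, and put $F_{ij}(u)=\langle\xi^{ij},W_j(u)\rangle$. With probability at least $1-1/P$, they all satisfy their gadget events. Condition on such an outcome of the diagonal blocks. Then $F_{ij}$ is $(U_j/P)$-Lipschitz, and it takes every value in $[-P^3/2,P^3/2]$ on every cube of side $1/R_j$.

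For each $i$, start from $Q_1=[0,1/R_1]^d$. Given $Q_j$, take its lexicographically first point with $F_{ij}=t_{ij}$. By a fixed rule, choose a cube $Q_{j+1}\subseteq Q_j$ of side $1/R_{j+1}$ containing that point. Let $u^i$ be the center of $Q_{J+1}$. For all $j$,
$$|F_{ij}(u^i)-t_{ij}|\le\frac{\sqrt d\,U_j}{PR_{j+1}}\le P^{-7}.$$

The vector $v=(W(u^i))_{i\le g}$ depends only on the diagonal blocks and $t$, and $\|v\|^2\le gdP^{-16}\le P^{-15}$. Let $A''$ be $A'$ with its diagonal blocks set to zero. The remaining blocks are centered, isotropic and independent of $v$, so $\mathbb E\|A''v\|^2\le gJ\|v\|^2\le P^{-14}$. Thus $\|A''v\|\le P^{-6}$ except with probability $P^{-2}$. In that case
$$\|A'v-t\|\le\sqrt P\,P^{-7}+P^{-6}\le P^{-5}.\qquad∎$$

### D.2 The generators

Let $g=\lfloor k/d\rfloor$ and $J=\lceil m/g\rceil$. The condition $P\ge2m+2k$ lets us apply Proposition D.1 with either $g$ or $2g$ groups. Let $\mathbf W$ be the $1$-Lipschitz map on $\mathbb R^k$ that applies $W$ to each of $g$ disjoint groups of $d$ coordinates. Define
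$$\phi(z)=\min(1,(z_1)_+),\qquad\psi(z)_l=\min\Big(\big((z-2e_1)_l\big)_+,\ \frac{(z_1-1)_+}{\sqrt k}\Big)\quad(1\le l\le k).$$
The map $\psi$ is $\sqrt2$-Lipschitz and vanishes when $z_1\le1$. For $u\in[0,P^{-8}]^k$, we have $2e_1+u\in B^k(3)$ and $\psi(2e_1+u)=u$. Set
$$G_1(z)=\big(\phi(z),\mathbf W(\psi(z)),0\big),\qquad G_2(z)=\big(\phi(z),\mathbf W(\psi(z)),-\mathbf W(\psi(-z))\big).$$
On each of the regions $z_1\le-1$, $|z_1|\le1$ and $z_1\ge1$, at most one of the three components varies. Both maps are therefore $2$-Lipschitz. We pad them with zeros to dimension $n$, which requires
$$n\ge1+P\max_jN_j.\tag{5}$$

Each row of $A$ consists of independent blocks, with a copy of $\xi_j$ opposite each copy of $W_j$. The first coordinate and the padding coordinates are Student-$t_\nu$ in part (a) and standard Gaussian in part (b).

**Claim D.2.** *If (5) holds, this distribution is $(k,m,P)$-deceptive.*

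*Proof.* When applying Proposition D.1, we add independent samples to reach $gJ$ or $2gJ$ rows, and delete them afterwards. We use the targets $t=-Ae_1$ and $t=\eta-Ae_1$. They are independent of the gadget columns, and they satisfy $\|t\|_\infty\le P^2$ except with probability $2P^{-3}$.

For property 2, use $2g$ groups and $t=-Ae_1$. For $u,u'\in[0,P^{-8}]^k$,
$$G_2(2e_1+u)-G_2(-2e_1-u')=(1,\mathbf W(u),\mathbf W(u')).$$
This vector has norm at least $1$. Proposition D.1 provides $u,u'$ for which its image under $A$ has norm at most $P^{-5}$.

For property 1, we have $x^*=0$ and $y=\eta$. Using $g$ groups and $t=\eta-Ae_1$, we obtain $\tilde z$ with $\|AG_1(\tilde z)-y\|\le P^{-5}$. Every $\ell_j(\tilde z)$ is then at most $P^{-10}/b$, and hence so is $\Phi(\tilde z)$. An exact minimizer $\hat z$ of the tournament satisfies
$$\operatorname{median}_j\ell_j(\hat z)\le\Phi(\hat z)+P^{-10}/b\le2P^{-10}/b .$$
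The same bound on the median is immediate for MOM minimization and ERM. So more than half the rows, and in particular two rows $i\ne i'$, have residual at most $\sqrt2P^{-5}$ at $\hat z$.

If $\hat z_1\le1$, then $G_1(\hat z)$ is a multiple of $e_1$. The pair $(\eta_i,\eta_{i'})$ then lies within $2P^{-5}$ of the span of $(A_{i1},A_{i'1})$. This has probability at most $2P^{-4}$ for a given pair of rows, and at most $P^{-2}$ over all pairs. Otherwise $\phi(\hat z)=1$, and the error is at least $1$. The total failure probability is at most $2/P+2P^{-3}+P^{-2}\le4/P$. ∎

It remains to construct gadgets and verify (5). For a cube $Q$, let $h_Q(u)=\operatorname{dist}(u,\mathbb R^d\setminus Q)$ be its tent function. For the cubes of a grid, the vector-valued map $(h_Q)_Q$ is $1$-Lipschitz, because only one of its coordinates varies on each cube.

### D.3 Student-$t$ rows

Let $\rho=d/(d-\nu)$, so that $\kappa(d,\nu)=1/\log\rho$.

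**Claim D.3.** *For $P\ge c$ and $T\ge1$, there is a gadget of height $T$ with i.i.d. Student-$t_\nu$ coordinates, slope $U\le P^cT^\rho$ and size $N\le U^\nu$.*

*Proof.* Let $K=\lceil(2PT)^{\nu/(d-\nu)}\rceil$. Divide $[0,1]^d$ into $N=K^d$ equal cubes and take $H=(h_Q)_Q$. Note that $N^{1/\nu}\ge P$. Since $\Pr[|\xi_Q|>t]\asymp t^{-\nu}$ for $t\ge1$,
$$N^{1/\nu}/P\le\max_Q|\xi_Q|\le P^2N^{1/\nu}$$
except with probability $\exp(-\Omega(P^\nu))+O(P^{-2\nu})\le P^{-2}$.

The upper bound gives slope $U=P^2N^{1/\nu}\le P^cT^\rho$. Each tent has height $1/(2K)$, so the lower bound gives height at least $K^{d/\nu-1}/(2P)\ge T$. ∎

*Proof of part (a).* With these gadgets, all entries of $A$ are i.i.d. Student-$t_\nu$. We have $\log R_{j+1}\le\rho\log R_j+c\log P$, so $\log R_{J+1}\le c\rho^J\log P$.

A tent is the positive part of a minimum of $2d$ affine functions, so it is a ReLU network of depth $O(\log d)$. Since $\psi$ maps $B^k(3)$ into $[0,2]^k$, each copy of $W_j$ uses at most $(5R_j)^dN_j$ tents. The width of the network and the right side of (5) are thus both at most $R_{J+1}^{\,c}$. This is at most $n$ provided that
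$$J\le\kappa(d,\nu)\log\frac{\log n}{\log P}-c .$$
As $J\le m/g+1$, this follows from the hypothesis when its constant is large enough. ∎

### D.4 The critical case $k=p$

Here a single scale is not enough. We align spikes from many scales at one random point.

**Claim D.4.** *Let $d=p\ge3$, $P\ge c$ and $T\ge P^2$. There is a gadget of height $T$, slope $U=2^{T^5}$ and size $N\le U$ whose vector $\xi$ is $(p,1+\sqrt p)$-heavy-tailed.*

*Proof.* Let $K=\lceil T^4\rceil$. For $0\le s<K$, let $\mathcal D_s$ be the grid of cubes of side $4^{-s}$ in $[0,1]^p$. Index the coordinates by all these cubes, so that $N\le4^{pK}$. The map $H=K^{-1/2}(h_Q)_Q$ is $1$-Lipschitz and has norm at most $1$ everywhere.

Let $\zeta$ be uniform in $[0,1]^p$, and let $\varsigma$ be an independent random sign. Put
$$\xi^0_Q=\tfrac12\,\varsigma\,4^s\,\mathbf 1\{\zeta\in Q\}\qquad(Q\in\mathcal D_s).$$

*Moments.* Given $v$, let $v^{(s)}$ be its restriction to $\mathcal D_s$, and let $f_s=4^s\sum_{Q\in\mathcal D_s}v_Q\mathbf 1_Q$. For $q\ge2$ we have $\|f_s\|_{L_q}\le4^{s(1-p/q)}\|v^{(s)}\|$. Since $2p/3\ge2$, Hölder's inequality gives
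$$\Big\|\sum_sf_s\Big\|_{L_p}^2\le2\sum_{s\le t}\|f_s\|_{L_{2p}}\|f_t\|_{L_{2p/3}}\le2\sum_{s\le t}2^{s-t}\|v^{(s)}\|\,\|v^{(t)}\|\le4\|v\|^2 .$$
Hence $\|\langle\xi^0,v\rangle\|_{L_p}\le\|v\|$. In particular, the covariance $\Sigma$ of $\xi^0$ satisfies $\Sigma\preceq I$. Let
$$\xi=\xi^0+(I-\Sigma)^{1/2}w,$$
where $w$ is an independent standard Gaussian vector. This $\xi$ is symmetric, isotropic and $(p,1+\sqrt p)$-heavy-tailed.

*Height.* Suppose the $(s+1)$-st base-$4$ digit of every coordinate of $\zeta$ is $1$ or $2$. Then the cube $Q\in\mathcal D_s$ containing $\zeta$ has $h_Q(\zeta)\ge4^{-s-1}$. These events are independent over $s$, and each has probability $2^{-p}$. By Chebyshev's inequality, at least $2^{-p-1}K$ of them occur, except with probability $2^{p+2}/K$. In that case
$$|\langle\xi^0,H(\zeta)\rangle|\ge2^{-p-4}\sqrt K\ge2T .$$
Given $\zeta$, the Gaussian part of $\langle\xi,H(\zeta)\rangle$ has variance at most $1$. It exceeds $T$ in absolute value with probability at most $T^{-2}$.

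*Slope and size.* The function $\langle\xi,H\rangle$ is $\|\xi\|$-Lipschitz, and $\|\xi\|\le T\sqrt N$ except with probability $T^{-2}$. For large $P$, both $T\sqrt N$ and $N$ are at most $2^{T^5}$, and the three failure probabilities sum to at most $P^{-2}$. ∎

*Proof of part (b).* Here $g=1$ and $J=m$. By Theorem G.2, the full row is heavy-tailed with constant $\sqrt p\,(1+\sqrt p)\le2p$.

Since $P^4R_j\le R_j^{3/2}$, we have $R_{j+1}\le2^{R_j^8}$, and hence $R_{j+1}^9\le2^{R_j^9}$. Also $R_1^9=P^{72}\le2^P$. Therefore
$$\log^*(R_{J+1}^9)\le J+1+\log^*P<\log^*n .$$
It follows that $n>R_{J+1}^9\ge1+P\max_jN_j$, which is (5). ∎

## E Proof of Corollary 5.5

The upper bounds follow from Lemma 5.2, with $p=(2+\nu)/2$ in part (a). We prove the two terms of the lower bounds separately.

**The first term.** This is the usual packing argument (compare [3, 4]), and it uses only isotropy. Let $N=\lceil(Lr/8\delta)^k\rceil\le2^n$. By volume, there are $N$ points $z_i\in B^k(r)$ that are $(8\delta/L)$-separated, and $N$ points $x_i\in B^n(4\delta)$ that are $2\delta$-separated. The map $z_i\mapsto x_i$ is $L$-Lipschitz, so Theorem G.3 extends it to a generator $G$.

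With probability at least $\frac34$, the average of $\|Ax_i\|^2/m$ over $i$ is at most $64\delta^2$. At least half the points $Ax_i/\sqrt m$ then lie in $B^m(12\delta)$. If S-REC$(S_G,\frac14,\delta)$ also holds, these points are $(\delta/4)$-separated, which forces $N/2\le97^m$. Hence $m^*=\Omega(k\log(Lr/\delta))$.

**The second term.** For a $(k,m,P)$-deceptive distribution with $P\ge9$, consider the rescaled generators
$$z\mapsto2\delta\,G_i(3z/r),\qquad i=1,2.\tag{6}$$
They are $L$-Lipschitz on $B^k(r)$. With $2m$ rows, the second violates S-REC with parameters $(\frac14,\delta)$ with probability greater than $\frac12$. Thus $m^*>2m$.

For part (a), let $\chi=\log n/\log k$. We may assume $\chi$ exceeds a large constant, since otherwise the first term dominates. Take $d=\lfloor\nu\rfloor+1$, $m=\lfloor c_1k\log\chi\rfloor$ for a small constant $c_1$, and $P=\max(c,2m+2k)$. Then $\log P\le\sqrt\chi\,\log k$, so $\log(\log n/\log P)\ge\frac12\log\chi$. Theorem 5.4(a) applies and gives $m^*=\Omega(k\log\chi)$.

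For part (b) with $k>p$, apply part (a) with a fixed $\nu\in(p,\lfloor p\rfloor+1)$. Under either hypothesis of (b), the difference $\log\log n-\log\chi=\log\log k$ is at most $\log\chi+\log(Lr/\delta)$, which gives the claim. For $k=p$, we may assume $\log^*n$ is large, and we apply Theorem 5.4(b) with $m=\lfloor\frac12\log^*n\rfloor$ and $P=\max(c,2m+2k)$. ∎

## F Proof of Theorem 5.6

**Below the thresholds.** Apply Theorem 5.4(a) with $d=k$ and $P=\log n$. It shows that Student-$t_\nu$ rows are $(k,m',P)$-deceptive for all $2\le m'\le(1-o(1))m_n$. The rescaled generators (6) give both negative statements, after deleting rows if necessary in part (a).

**Above the thresholds.** Write the entries of a row as $w_l/V_l$. Here the $w_l$ are standard Gaussian, the $(\nu-2)V_l^2$ are chi-squared with $\nu$ degrees of freedom, and all are independent. For a unit vector $v$, conditioning on the $V_l$ and using convexity of $t\mapsto t^{-1/2}$ gives
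$$\Pr\big[|\langle a,v\rangle|\le\gamma_0\big]\le\gamma_0\,\mathbb E\Big(\sum_lv_l^2V_l^{-2}\Big)^{-1/2}\le\gamma_0\,\mathbb EV_1\le\gamma_0\sqrt{\tfrac\nu{\nu-2}} .$$
Let $\beta=\theta/24$, and choose $\gamma_0\in(0,1]$ so that this is at most $\beta/2$.

Choose $2<q<p<\nu$ with $\kappa(k,q)\le(1+\theta/4)\kappa(k,\nu)$. Apply Lemma 5.1 with $b=1$ and accuracy $\delta'=\gamma_0\delta/4$. Then $D\le(1+\theta/4)m_n$, and $|\mathcal N|$ is bounded independently of $n$ and $G$.

Since $m\to\infty$, Hoeffding's inequality shows that the following holds with probability tending to $1$. Every difference $v$ of two points of $\mathcal N$ satisfies $|\langle a_i,v\rangle|\ge\gamma_0\|v\|$ on all but $\beta m$ rows. In part (b), we include the differences between points of $\mathcal N$ and $x^*$.

In part (a), we have $2D\le(1-4\beta)m$. For any $x,x'\in S_G$, at least $m-2(\beta m+D)-\beta m\ge\beta m$ rows therefore satisfy
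$$|\langle a_i,x-x'\rangle|\ge\gamma_0(\|x-x'\|-2\delta')-2\delta'\ge\gamma_0(\|x-x'\|-\delta).$$
This gives S-REC with $\gamma=\gamma_0\sqrt\beta$.

In part (b), we have $D\le(1-4\beta)m$. With $x'=x^*$, only $x$ needs to be moved to the net, so the same inequality holds on at least $\beta m$ rows. Every ERM solution satisfies $\|A(G(\hat z)-x^*)\|\le2\|\eta\|$, and the error bound follows. ∎

## G Background

**Theorem G.1 (Fuk–Nagaev inequality; see [16]).** *For $p>2$ there is a constant $c_p$ such that, for independent centered random variables $Y_l$ and all $t>0$,*
$$\Pr\Big[\Big|\sum_lY_l\Big|>t\Big]\le\frac{c_p}{t^p}\sum_l\mathbb E|Y_l|^p+2\exp\Big(-\frac{t^2}{c_p\sum_l\mathbb EY_l^2}\Big).$$

**Theorem G.2 (Khintchine's inequality combined with Minkowski's).** *For $p\ge2$ and independent symmetric random variables $Y_l$,*
$$\Big\|\sum_lY_l\Big\|_{L_p}\le\sqrt p\,\Big(\sum_l\|Y_l\|_{L_p}^2\Big)^{1/2}.$$

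**Theorem G.3 (Kirszbraun).** *Every $L$-Lipschitz map from a subset of $\mathbb R^k$ to $\mathbb R^n$ extends to an $L$-Lipschitz map on $\mathbb R^k$.*
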